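# On the Smallest Branch-and-Cut Tree for Minimizing the Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the size of the smallest branch-and-cut tree that proves global optimality for the value-at-risk (VaR) problem with $k$ sampled scenarios. The number of assets is fixed, the loss distribution is smooth and nondegenerate, and $d$ is the dimension of the optimal face. With the strongest single-scenario relaxations the size is $k^{d/3}$, and branching on the complementarity constraints in their given order attains it. With all cuts that couple a bounded number of scenarios, the size falls to either $k^{(d-1)/3}$ or $k^{(d-2)/3}$ when $d\ge2$. A symmetry condition on the distribution decides between the two cases. Cuts on pairs of scenarios already give the best exponent.

## 1 Introduction

Minimizing the VaR of a portfolio over finitely many scenarios is nonconvex and NP-hard [2]. Pang and Leyffer [15] formulated the problem as a linear program with equilibrium constraints (LPEC). They observed that a local solver may well find the optimum, so that the remaining task is to prove it optimal, and they set the goal of doing so with the smallest possible branch-and-cut tree. Six linear programs sufficed for their example with 27 scenarios. Many devices for strengthening such scenario formulations are now available, including tightened coefficients [16], precedence inequalities [17], cuts from infeasible subsystems [18], and mixing inequalities [11].

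To our knowledge, the growth of the smallest tree with the number of scenarios has not been determined. In fixed dimension, geometric algorithms give worst-case bounds whose exponent is roughly the number of assets [12, 13]. Probabilistic analyses of branch-and-bound concern other models, such as random packing programs [5, 6]. In this paper, we prove matching upper and lower bounds for sampled scenarios. The lower bounds allow arbitrary convex branching and all valid cuts that involve few scenarios. The exponent depends on the dimension of the optimal face and not on the number of available assets.

Several of our tools have precedents. The scale $k^{-1/3}$ is that of the cube-root asymptotics of Kim and Pollard [9]. The lower bound without cuts is a random form of the cluster effect of Du and Kearfott [7]. We count nearly optimal portfolios by a change of measure in the spirit of Molchan [14]; for Brownian motion, such a count appears in [8]. The analysis of pair cuts uses ideas from planar matching [1, 10], and the projection step in Lemma 5.1 resembles one used for sliced transport distances [4].

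## 2 The Sampled VaR Problem

### 2.1 The LPEC

Let $X$ be a polytope in $H\equiv\{x\in\mathbb R^n:\mathbf 1^Tx=1\}$ and let $\beta\in(0,1)$. The scenarios $y^1,\dots,y^k$ are independent copies of a random loss vector $y$, each with weight $1/k$. Put $q\equiv(1-\beta)k$. For $w=(x,m)\in H\times\mathbb R$, define
$$\ell_y(w)\equiv x^Ty-m,\qquad \ell_i\equiv\ell_{y^i},\qquad T(w)\equiv\#\{i:\ell_i(w)>0\}.$$
We call $\{\ell_i=0\}$ the $i$th *hyperplane*. The VaR of $x$ and the minimum VaR are
$$v(x)\equiv\min\{m:T(x,m)\le q\},\qquad \hat m\equiv\min_{x\in X}v(x).$$
Call $\sigma_i\in[0,1]$ *complementary* to $w$ if $\sigma_i=0$ when $\ell_i(w)<0$ and $\sigma_i=1$ when $\ell_i(w)>0$. With its multipliers rescaled to $\sigma_i=q\lambda_i$, the LPEC of [15] reads
$$\hat m=\min\Big\{m:\ x\in X,\ \ \sum_i\sigma_i=q,\ \ \text{every }\sigma_i\text{ is complementary to }(x,m)\Big\}.\tag{1}$$

### 2.2 Relaxations and Trees

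A *node* is a compact convex set $Q\subset X\times\mathbb R$ together with a list of fixed multipliers. The root is $X\times[\underline m,\overline m]$, where $\underline m$ and $\overline m$ are the extreme values of $x^Ty^i$ over $x\in X$ and all $i$.

*Scenario branching* on $i$, as in [15], creates three children by imposing
$$[\,\ell_i\le0,\ \sigma_i=0\,],\qquad[\,\ell_i=0\,],\qquad[\,\ell_i\ge0,\ \sigma_i=1\,].$$
*Convex branching* replaces $Q$ by finitely many compact convex sets whose union is $Q$.

For an index set $J$, let $Z_J$ consist of the pairs $(w,\sigma_J)$ such that $w\in Q$ and the $\sigma_i$, $i\in J$, are complementary to $w$ and respect the fixed values. The relaxation $(\mathrm R_t)$ of the node is
$$\begin{array}{ll}\text{minimize}&m\\ \text{subject to}&(w,\sigma_i,z^i)\in\operatorname{conv}\{(w',\sigma',\sigma'w'):(w',\sigma')\in Z_{\{i\}}\}\quad\forall i,\\ &\sum_i\sigma_i=q,\qquad\sum_iz^i=qw,\\ \text{and}&(w,\sigma_J)\in\operatorname{conv}Z_J\quad\forall J\text{ with }|J|\le t.\end{array}\tag{2}$$
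This is a linear program when $Q$ is a polytope.

Once the sign of $m$ has been fixed, $(\mathrm R_1)$ dominates both relaxations of [15], even if their bounds are recomputed at every node. Indeed, with their $\tau_i$ set to $\ell_i(z^i)$, each of their constraints either is valid for a single scenario or follows from the two equations in (2).

The last line of (2) adds every inequality in $w$ and $t$ multipliers that follows from $Q$ and those $t$ scenarios. For $t=2$ these include the precedence inequalities and the *conflict cuts*
$$\sigma_i+\sigma_j\ge1\qquad\text{whenever }\max(\ell_i,\ell_j)>0\text{ on }Q.$$
For $t=n+1$ they include all cuts from irreducibly infeasible subsystems, by Helly's theorem.

A *$t$-certificate* is a finite tree, built with either kind of branching, such that at every leaf $(\mathrm R_t)$ is infeasible or has value at least $\hat m$.

### 2.3 The Main Result

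Let $G(w)\equiv\mathbb P(\ell_y(w)>0)$, and let $V(x)\equiv\min\{m:G(x,m)\le1-\beta\}$ be the VaR under the true distribution. We make three assumptions.

**(A1)** The vector $y$ has a $C^1$ density $f$, and $f(y)+(1+|y|)|\nabla f(y)|=O((1+|y|)^{-n-\alpha})$ for some $\alpha>0$.

**(A2)** $f(\eta\mathbf 1)>0$ for all $\eta\le\sup_XV$.

**(A3)** There are a face $F$ of $X$, a point $x^*$ in its relative interior, and $c>0$ such that
$$V(x)\ge V(x^*)+c\big(|x-x^*|^2+\operatorname{dist}(x,\operatorname{aff}F)\big)\qquad\forall x\in X.$$

Assumption (A3) expresses quadratic growth and strict complementarity. It does not require $V$ to be convex, and Section 6 shows that it is generic. Let $F_0$ be the subspace parallel to $F$, let $d\equiv\dim F$, and write $m^*\equiv V(x^*)$ and $w^*\equiv(x^*,m^*)$. If $X$ is the unit simplex, then $d+1$ is the number of assets held in $x^*$.

Write $y=\xi+\eta\mathbf 1$ with $\xi\perp\mathbf 1$, so that $\ell_y(w)=\eta+x^T\xi-m$. Let $f(\xi,\eta)$ denote the density in these coordinates, and put $f_*(\xi)\equiv f(\xi,m^*-\xi^Tx^*)$. For a subspace $U\subseteq F_0$, let $\xi_U$ be the projection of $\xi$ onto $U$. We call $U$ *balanced* if
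$$\int|\xi_U|\,h(\xi_U/|\xi_U|)\,f_*(\xi)\,d\xi=0\tag{3}$$
for every odd continuous function $h$ on the unit sphere of $U$. The zero subspace counts as balanced. Every line in $F_0$ is balanced, because $\int\xi f_*\,d\xi=\nabla_xG(w^*)$ is a multiple of $\nabla V(x^*)$ and is therefore orthogonal to $F_0$. Define
$$\kappa\equiv\max\{\dim U:\ U\subseteq F_0\text{ is balanced and }\dim U\le2\}.$$

**Theorem 2.1.** Fix $n$, $X$, $\beta$, and a distribution satisfying (A1)–(A3). There is a constant $C$ such that the following statements hold for all large $k$, with $L\equiv\ln k$.

(a) Scenario branching in index order, with $(\mathrm R_1)$ and best-bound node selection, computes $\hat m$ and a 1-certificate. The expected number of nodes is at most $k^{d/3}L^C$.

(b) There is a 2-certificate, using only $(\mathrm R_1)$ and conflict cuts, whose expected number of nodes is at most $k^{(d-\kappa)/3}L^C$.

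(c) With probability at least $1-k^{-n}$, every 1-certificate has at least $k^{d/3}L^{-C}$ leaves, and for every $t\ge2$, every $t$-certificate has at least $k^{(d-\kappa)/3}t^{-2d}L^{-C}$ leaves.

Thus the smallest $t$-certificate has $k^{(d-\kappa)/3+o(1)}$ nodes, with probability tending to one, whenever $2\le t\le k^{o(1)}$.

## 3 The Nearly Optimal Portfolios

From now on $k$ is large. The positive constants $c$ and $C$ do not depend on $k$ or $t$ and may change from line to line. Put
$$\varepsilon\equiv L/k,\qquad\rho\equiv\varepsilon^{1/3},\qquad s\equiv\varepsilon^{2/3}.$$

### 3.1 Uniform Estimates

By (A1),
$$\int\Big[(1+|\xi|)\sup_\eta f+(1+|\xi|)^2\sup_\eta|\partial_\eta f|\Big]\,d\xi<\infty.\tag{4}$$
Hence $G$ is $C^2$, and the hyperplane of $y$ meets any given ball of radius $r$ with probability at most $Cr$.

Choose $m_1$ with $\mathbb P(\min_{x\in X}x^Ty>m_1+2)>1-\beta$, so that $V>m_1+2$ on $X$. By (A2), there is $b\in(0,1/2)$ such that, with $W\equiv X\times[m_1,\sup_XV+b]$,
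$$f(y)\ge c\quad\text{if }|\xi|\le2b\text{ and }|\ell_y(w)|\le b\text{ for some }w\in W.\tag{5}$$
For $w,w'\in W$ with $m'\ge m$, it follows that
$$\mathbb P\big(\ell_y(w)>0>\ell_y(w')\big)\ge c\int_{|\xi|\le2b}\big(m'-m-(x'-x)^T\xi\big)_+d\xi\ge c|w-w'|.$$
In particular, $\partial_mG\le-c$ on $W$, and $V$ is $C^2$ by the implicit-function theorem.

Let $\mathcal S$ be the class of Boolean combinations of a bounded number of polynomial inequalities of bounded degree in $y$. The bounds depend only on $n$ and $X$ and are taken large enough to include the sets used below. This class has finite VC dimension [19]. The Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1] therefore give an event $\Omega$, of probability at least $1-k^{-n-2}$, on which
$$\big|\#\{i\le j:y^i\in Y\}-j\mathbb P(Y)\big|\le C\big(\sqrt{j\mathbb P(Y)L}+L\big)\qquad\forall\,Y\in\mathcal S,\ j\le k.\tag{6}$$
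We discard null events. Thus at most $n$ hyperplanes pass through any point, and no $\xi^i$ is orthogonal to a given nonzero subspace of $F_0$.

**Lemma 3.1.** On $\Omega$, the following statements hold.

(a) Every ball of radius $r$ is met by at most $C(jr+L)$ of the first $j$ hyperplanes.

(b) Any $w,w'\in W$ are strictly separated by at least $cj|w-w'|-CL$ of the first $j$ hyperplanes.

(c) On $X$, the error $g\equiv v-V$ satisfies $|g|\le C\sqrt\varepsilon$ and $|g(x)-g(x')|\le C(\sqrt{\varepsilon|x-x'|}+\varepsilon)$.

(d) If $(x,m)\in W$ and $m\le v(x)$, then
$$ck(v(x)-m)-CL\le T(x,m)-q\le Ck(v(x)-m)+CL.$$

**Proof.** Parts (a) and (b) follow from (6) and the probability bounds above. By (6), $|T/k-G|\le C\sqrt\varepsilon$, which gives $|g|\le C\sqrt\varepsilon$. Since $q-n<T(x,v(x))\le q$, parts (a) and (b) give (d).

Let $w=(x,v(x))$ and $w'=(x',v(x'))$. Applying (6) to the two differences of the sets $\{\ell_y(w)>0\}$ and $\{\ell_y(w')>0\}$ yields
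$$|G(w)-G(w')|\le C\big(\sqrt{\varepsilon|w-w'|}+\varepsilon\big).$$
Moreover, $G(w)=1-\beta+\partial_mG(x,V(x))\,g(x)+O(\varepsilon)$, where the coefficient of $g(x)$ is Lipschitz in $x$ and at most $-c$. Thus $\gamma\equiv|g(x)-g(x')|$ satisfies $\gamma\le C(\sqrt{\varepsilon|x-x'|}+\sqrt{\varepsilon\gamma}+\varepsilon)$, which proves (c). $\Box$

Define
$$\Delta(x)\equiv v(x)-\hat m,\qquad S(\delta)\equiv\{x\in X:\Delta(x)\le\delta\},\qquad B\equiv\{x\in\operatorname{aff}F:|x-x^*|\le\rho\}.$$
For large $k$, the ball $B$ lies in $F$.

**Lemma 3.2.** On $\Omega$, we have $\Delta\le Cs$ on $B$, and for all $x\in X$,
$$|x-x^*|^2\le C(\Delta(x)+s),\qquad\operatorname{dist}(x,\operatorname{aff}F)\le C(\Delta(x)+\varepsilon).$$

**Proof.** By (A3) and Lemma 3.1(c), $v(x)-v(x^*)\ge c|x-x^*|^2-Cs$. This gives the first displayed inequality and also $\Delta(x^*)\le Cs$. Since $\nabla V(x^*)\perp F_0$, both $V$ and $g$ vary by at most $Cs$ on $B$.

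For the last inequality, we may assume that $\Delta(x)$ is below a small constant. Then $x$ is close to $x^*$, and its projection $x'$ onto $\operatorname{aff}F$ lies in $F$. Differentiating (A3) at $x^*$ in the direction $x-x^*$ gives $\nabla V(x^*)^T(x-x')\ge c|x-x'|$. By continuity of $\nabla V$ and Lemma 3.1(c),
$$\Delta(x)\ge v(x)-v(x')\ge c|x-x'|-C\varepsilon.\qquad\Box$$

### 3.2 An Isolation Property

Lemma 3.2 stops improving along $F$ once $\delta<s$, whereas a certificate must close the gap completely. The next result shows that $S(\delta)$ continues to shrink. For $\varepsilon\le\delta\le1$, put
$$R^*(\delta)\equiv\begin{cases}\sqrt\delta&\text{if }\delta\ge s,\\ \delta^2L^2/\varepsilon&\text{if }\delta<s,\end{cases}\qquad\text{so that}\qquad1\le R^*(\delta)/\delta\le L^2\varepsilon^{-1/3}.$$

**Proposition 3.3.** Fix $K\ge1$, and let $M(\delta)$ be the least number of balls of radius $R^*(\delta)$ that cover $S(K\delta)$. Then $\mathbb E[1_\Omega M(\delta)]\le C$.

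**Proof.** For $\delta\ge s$, use Lemma 3.2. Let $\delta<s$ and $R\equiv R^*(\delta)$. Then $K\delta\le R=o(1)$ and $kR=(k\delta)^2L$.

Take a maximal $R$-separated subset of $W$. For each of its points $w^\circ=(x^\circ,m^\circ)$, let $E(w^\circ)$ be the event that $\Omega$ holds and that $|(x^0,\hat m)-w^\circ|\le R$ for some $x^0\in S(K\delta)$. It suffices to bound $\sum\mathbb P(E(w^\circ))$, and only points with $m^\circ=m^*+o(1)$ contribute. We modify the sample so that all optimal solutions move close to $w^\circ$.

Let $Y_0$ be a fixed small ball around $m_1\mathbf 1$, on which $x^Ty<m_1+1$ for all $x\in X$. Let $e^1,\dots,e^p$, with $p=2(n-1)$, be an orthonormal basis of $\mathbf 1^\perp$ together with its negatives. Define
$$Y_j\equiv\{y:|\xi-be^j|\le b/(2\sqrt n),\ \ -6R\le\ell_y(w^\circ)\le-5R\},\qquad1\le j\le p.$$
The sets $Y_0,\dots,Y_p$ are disjoint, and $\pi_j\equiv\mathbb P(Y_j)\ge cR$ by (5). For $y\in Y_j$ with $j\ge1$, the function $\ell_y$ is negative within distance $2R$ of $w^\circ$. On the other hand, if $|x-x^\circ|>16\sqrt nR/b$ and $|m-m^\circ|\le2R$, then there is $j\ge1$ such that $\ell_y(x,m)>0$ for all $y\in Y_j$.

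By Lemma 3.1(a), we can fix an integer $h\le Ck\delta$ that bounds, on $\Omega$, the number of hyperplanes meeting any segment of length $K\delta$. Choose $ph$ of the scenarios in $Y_0$ at random, and for each $j\ge1$ resample $h$ of them from the law of $y$ conditioned on $Y_j$.

Suppose that $E(w^\circ)$ holds. The modification does not decrease $T$ at any level $m\ge m_1+1$, and it leaves $T(x^0,\hat m+K\delta)$ unchanged. The new optimal value therefore lies in $[\hat m,\hat m+K\delta]$. If $|x-x^\circ|>16\sqrt nR/b$, then $T(x,\hat m+K\delta)$ exceeded $q-h$ and has increased by at least $h$, so $x$ is not optimal for the new sample. Hence the new sample belongs to the event $E'(w^\circ)$ that all optimal pairs $(x,m)$ lie within $CR$ of $w^\circ$.

Let $n_0,\dots,n_p$ be the original numbers of scenarios in $Y_0,\dots,Y_p$. Given these counts, the new sample is distributed as an ordinary sample conditioned on the counts $n_0-ph,n_1+h,\dots,n_p+h$. The ratio of the multinomial probabilities of the old and the new counts is at most
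$$\Big(\frac{k\pi_0}{n_0-ph}\Big)^{ph}\prod_{j=1}^p\Big(\frac{n_j+h}{k\pi_j}\Big)^h.$$
Since $k\pi_j\ge ch^2L$, each fraction is at most $1+C/h$ for counts that satisfy (6). Consequently, $\mathbb P(E(w^\circ))\le C\,\mathbb P(E'(w^\circ))$. Any sample belongs to at most $C$ of the events $E'(w^\circ)$, and summing over $w^\circ$ completes the proof. $\Box$

Let $U\subseteq F_0$, and choose orthonormal coordinates on $H$ adapted to $U$ and $F_0$. Consider a grid of boxes with side $R\in[\delta,R^*(\delta)]$ along $U$ and side $\delta$ in all other directions. By Lemma 3.2, $S(K\delta)$ lies within $C\delta$ of $\operatorname{aff}F$. On $\Omega$, it therefore meets at most
$$C\,M(\delta)\,\big(R^*(\delta)/R\big)^{\dim U}\big(L^2\varepsilon^{-1/3}\big)^{d-\dim U}\tag{7}$$
of these boxes.

## 4 Upper Bounds

### 4.1 Branching Alone

The algorithm of Theorem 2.1(a) repeatedly selects a leaf with the least value of $(\mathrm R_1)$. It branches on the least index that has not been used on the path to this leaf and whose hyperplane meets $Q$. If there is no such index, every feasible point of the relaxation is feasible to (1). The value of the leaf is then $\hat m$, and the algorithm stops.

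**Proof of Theorem 2.1(a).** Branching indices increase along each path. Give a node that branches on $i$ a record in $\{-,0,+\}^{i-1}$. The entry for $l<i$ is the branch taken on $l$, or the constant sign of $\ell_l$ on $Q$ if $l$ was skipped. Distinct nodes that branch on $i$ have distinct records. A record agrees with the sign vector of any point of $Q$, except at the at most $n$ hyperplanes through that point.

Now $N$ hyperplanes in dimension $n$ produce at most $CN^n$ sign vectors. It follows that a convex set met by $N$ of the first $j$ hyperplanes contains at most $CN^{n+1}$ nodes that branch on an index at most $j$. In particular, the tree always has at most $Ck^{n+1}$ nodes, so the complement of $\Omega$ is negligible. Likewise, the indices below $CL$ contribute at most $CL^{n+1}$ nodes.

Assume $\Omega$. Consider a node that branches on an index in $(j,2j]$, where $j$ is at least a large multiple of $L$. None of the first $j$ hyperplanes strictly separates two points of $Q$. By Lemma 3.1(b), $Q\cap W$ has diameter at most $\delta\equiv CL/j$, and we may assume $\varepsilon\le\delta<b/2$.

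By best-bound selection, the relaxation has a feasible point with $w=(x,m)$ and $m\le\hat m$. The set $Q$ cannot lie in $\{m\le m_1+1\}$, since more than $q$ multipliers would then equal one. By convexity, $Q$ contains a point at a level in $[m_1+1,\hat m]$, and the diameter bound forces $Q\subset W$.

All but $Ck\delta$ hyperplanes miss $Q$, and the multipliers of those that miss it are determined. Hence $T(w)-q\le Ck\delta$, and Lemma 3.1(d) gives $v(x)-m\le C\delta$. Thus $Q$ lies within $C\delta$ of $S(C\delta)\times\{\hat m\}$.

By (7) with $U=\{0\}$, all such nodes lie in a family of balls of radius $C\delta$ whose expected size is at most $k^{d/3}L^C$. Each ball is met by at most $CL$ of the first $2j$ hyperplanes, so it contains at most $CL^{n+1}$ of these nodes. Summing over $O(L)$ dyadic values of $j$ proves the claim. $\Box$

### 4.2 Conflict Cuts

Conflict cuts allow a node to be long in the directions of a balanced subspace.

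**Lemma 4.1.** Let $U$ be balanced and of dimension one or two. Let $w^0=(x^0,m^0)\in W$ and $\varepsilon\le\delta,R\le C$. Suppose that every $(x,m)\in Q$ satisfies $m\le m^0$ and $x=x^0+u+u'$ with $u\in U$, $|u|\le R$, and $|u'|\le\delta$. On $\Omega$, if $(\mathrm R_1)$ with the conflict cuts is feasible, then
$$T(w^0)-q\le Ck\big(\delta+R^2+R|w^0-w^*|+L\sqrt{\varepsilon R}\big).$$

**Proof.** For each scenario, put
$$\theta\equiv\xi_U/|\xi_U|,\qquad p\equiv(\delta|\xi|-\ell_y(w^0))/|\xi_U|.$$
On $Q$ we have $\ell_i\ge|\xi^i_U|(\theta_i^Tu-p_i)$. Hence $\sigma_i=1$ if $p_i<-R$, and $\sigma_i+\sigma_j\ge1$ if $p_i+p_j+R|\theta_i+\theta_j|<0$.

For a function $h$ on the unit sphere of $U$, let $Y_h\equiv\{y:p<h(\theta)\}$, let $N_h$ be the number of scenarios in $Y_h$, and put $\tilde h(\theta)\equiv-h(-\theta)$. Given $\tau\in(0,1)$, define
$$h(\theta)\equiv\min\Big\{R,\ \min_{i:\,\sigma_i<\tau}\big(p_i+R|\theta-\theta_i|\big)\Big\}.$$
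This function is $R$-Lipschitz, and $|h|\le R$. A scenario with $\sigma_i<\tau$ is not in $Y_h$. A scenario with $\sigma_j\le1-\tau$ is not in $Y_{\tilde h}$, by the two implications above. Therefore
$$\#\{i:\sigma_i\ge\tau\}+\#\{j:\sigma_j>1-\tau\}\ge N_h+N_{\tilde h}.$$
Integration over $\tau$ gives $2q\ge\inf_h(N_h+N_{\tilde h})$, where $h$ ranges over the $R$-Lipschitz functions bounded by $R$.

Integrating first in $\eta$ and using (4), we obtain
$$\mathbb P(Y_h)=G(w^0)+\int|\xi_U|h(\theta)f_*(\xi)\,d\xi+O\big(\delta+R^2+R|w^0-w^*|\big).$$
Since $h+\tilde h$ is odd, the integrals for $h$ and $\tilde h$ cancel by (3). It remains to prove, uniformly in $h$, that
$$N_h-T(w^0)\ge k\big(\mathbb P(Y_h)-G(w^0)\big)-Ck\big(\delta+L\sqrt{\varepsilon R}\big).\tag{8}$$

Let $h_{-1}\equiv0$. For $l\ge0$, divide the circle into $2^l$ equal arcs, and let $h_l$ equal the minimum of $h$ on each arc. (If $\dim U=1$, take $h_l=h$ for $l\ge1$.) Passing from $\{\ell_y(w^0)>0\}$ to $Y_{h_{-1}}$ changes both the count and its expectation by at most $Ck\delta$.

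The sets $Y_{h_{l-1}}$ and $Y_{h_l}$ differ by at most $2^l$ members of $\mathcal S$, whose total probability is at most $CR2^{-l}$ by (4). By (6) and the Cauchy–Schwarz inequality, the change in the count deviates from its expectation by at most $C(k\sqrt{\varepsilon R}+2^lL)$.

Stop at the first $l$ with $2^l\ge\sqrt{R/\varepsilon}$. There are $O(L)$ steps, each with deviation at most $Ck\sqrt{\varepsilon R}$. Finally, $Y_h\supseteq Y_{h_l}$, and the probabilities of these two sets differ by at most $C\sqrt{\varepsilon R}$. This proves (8). $\Box$

**Proof of Theorem 2.1(b).** If $d=0$ or $\Omega$ fails, use the tree of part (a). Otherwise, let $U$ be a balanced subspace of dimension $\kappa$. Split the root at $m=\hat m$; the upper child is a leaf.

For $\delta=1,\frac12,\frac14,\dots$, let $R$ be the largest power of two not exceeding
$$\max\big\{\delta,\ \min\{\sqrt\delta,\ \delta^2/(\varepsilon L^2)\}\big\}.$$
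Use nested grids of boxes $P$ with side $R$ along $U$ and side $\delta$ in the other directions. The nodes are the sets $(P\cap X)\times[\underline m,\hat m]$. A node is split into the boundedly many boxes of the next grid if $(\mathrm R_1)$ with the conflict cuts is feasible.

We claim that a feasible node has $P\cap X\subseteq S(C\delta)$. Take $x^0\in P\cap X$, and put $w^0\equiv(x^0,\hat m)$ and $\Delta\equiv\Delta(x^0)$.

Suppose first that $R=\delta$. All but $Ck\delta$ of the scenarios counted in $T(w^0)$ have $\ell_i>0$ on the whole node. Thus $T(w^0)-q\le Ck\delta$, and Lemma 3.1(d) gives the claim.

If $R>\delta$, then
$$R^2\le\delta,\qquad L\sqrt{\varepsilon R}\le\delta,\qquad R\le(\sqrt\delta)^{2/3}(\delta^2/\varepsilon)^{1/3}=\delta/\rho.$$
Lemmas 3.1(c) and 3.2 give $|w^0-w^*|\le C(\sqrt\Delta+\rho)$. Lemmas 4.1 and 3.1(d) now yield $\Delta\le C(\delta+\sqrt{\delta\Delta})$, which again proves the claim.

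Since $R^*(\delta)/R\le CL^4$, the bound (7) shows that each grid has at most $k^{(d-\kappa)/3}L^C$ feasible nodes in expectation.

Stop at $\delta\in[\varepsilon,2\varepsilon)$, where $R=\delta$. Split each remaining node at $m=\hat m-K\varepsilon$, with $K$ a large constant. By Lemma 3.1(a) and (d), more than $q$ of the $\ell_i$ are positive on the whole lower part, so that part is infeasible. The upper part is met by at most $CL$ hyperplanes, and scenario branching finishes it with at most $CL^{n+1}$ nodes. $\Box$

## 5 Lower Bounds

Assume $\Omega$ and $d\ge1$. Let $m^0$ be an integer multiple of $s$ in $[\hat m-2s,\hat m-s]$. By Lemmas 3.1(d) and 3.2,
$$0<T(x,m^0)-q\le C_0ks\qquad\forall x\in B.\tag{9}$$
The *section* of a node is the convex set $\{x\in B:(x,m^0)\in Q\}$. The sections of the leaves of any certificate cover $B$. We show that each has small $d$-dimensional volume, because a large section yields a feasible point of the relaxation with $m=m^0<\hat m$.

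### 5.1 Fractional Solutions

Let $P$ be a box of dimension $j\in\{1,\dots,d\}$ in the interior of a section, the interior being taken in $\operatorname{aff}F$. A scenario with a fixed multiplier has a strict constant sign there. Thus the values $\sigma_i=1\{\ell_i(x,m^0)>0\}$ respect the fixed values for every $x\in P$.

Parametrize $P$ affinely by $(u,\omega)\in[-1,1]\times[-1,1]^{j-1}$. If $\ell_i$ depends on $u$, its zero set is a graph $u=a_i(\omega)$ with $a_i$ affine. Put $o_i=1$ if $\ell_i>0$ below this graph, and $o_i=-1$ otherwise. Let $\|a\|\equiv\max_\omega|a(\omega)|$, and call scenario $i$ *central* if $\|a_i\|\le1/2$. Scenarios for which $\ell_i$ does not depend on $u$ are omitted from sums involving $a_i$.

**Lemma 5.1.** There is a constant $C_1$ with the following properties.

(a) If at least $C_1ks$ scenarios are central, then $(\mathrm R_1)$ has a feasible point with $m=m^0$.

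(b) Let $\Gamma$ be 1-Lipschitz for $\|\cdot\|$, with $\Gamma(a)=0$ whenever $\|a\|\ge1/2$. If $\sum_io_i\Gamma(a_i)\ge C_1t^2ks$, then $(\mathrm R_t)$ has a feasible point with $m=m^0$.

**Proof.** Let $N$ be the number of central scenarios. In (b) we have $|\Gamma|\le1/2$, so $N\ge C_1ks$ in both cases. Let $\mu$ be the uniform distribution on $P\times\{m^0\}$, with mean $\bar w$. Put
$$\sigma_i^0\equiv\mu(\ell_i>0),\qquad\zeta_i^0\equiv\int_{\ell_i>0}(u,\omega)\,d\mu.$$
By (9), $D\equiv\sum_i\sigma_i^0-q$ lies in $(0,C_0ks]$, and $\zeta\equiv\sum_i\zeta_i^0=\int(T-q)(u,\omega)\,d\mu$ has norm at most $Cks$.

For central $i$, put $\gamma_i\equiv D/N$ in case (a). In case (b), put $\gamma_i\equiv\vartheta o_i\Gamma(a_i)$, where $\vartheta\le C_0/(C_1t^2)$ is chosen so that $\sum_i\gamma_i=D$. Define
$$(\sigma_i,\zeta_i)\equiv\begin{cases}(\sigma_i^0-\gamma_i,\ \zeta_i^0-\zeta/N)&\text{if }i\text{ is central},\\(\sigma_i^0,\zeta_i^0)&\text{otherwise}.\end{cases}$$
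Let $w\equiv\bar w$, and let $z^i-\sigma_i\bar w$ be the vector with box coordinates $\zeta_i$. Both equations in (2) hold.

We next verify the single-scenario constraints. For noncentral $i$, the measure $\mu$ is the required convex combination. For central $i$, the slabs $\{u<-1/2\}$ and $\{u>1/2\}$ lie on opposite sides of the hyperplane. On the slab where $\ell_i>0$, add to the density of $\mu$ the affine function with mass $-\gamma_i$ and first moment $-\zeta/N$. On the other slab, add the affine function with the opposite mass and moment. These functions are $O(1/C_1)$, so for large $C_1$ we obtain a probability measure. It has mean $\bar w$ and represents $(\sigma_i,z^i)$. This proves (a).

For (b), fix $J$ with $|J|\le t$. For uniform $\omega$ and any affine $a$, we have $\mathbb P(|a(\omega)|<r\|a\|)\le Cr$. Indeed, either the constant term is at least $\frac34\|a\|$ in absolute value, in which case $|a|\ge\|a\|/2$, or some slope is at least $\|a\|/(4j)$ in absolute value. Hence, with probability $\pi\ge1/2$,
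$$|a_i(\omega)-a_l(\omega)|\ge ct^{-2}\|a_i-a_l\|\qquad\forall i,l\in J.$$
Call such an $\omega$ good.

For good $\omega$, let $\psi$ be the piecewise linear function on $[-1,1]$ that vanishes at $-1$, $3/4$, and $1$, and that equals $\Gamma(a_i)$ at each point $a_i(\omega)\in[-1,1]$, $i\in J$. It is well defined, it is $Ct^2$-Lipschitz, and it vanishes on $[3/4,1]$. That interval contains a gap of length at least $1/(4t+4)$ free of the points $a_i(\omega)$. Add a multiple of a tent function on this gap so that $\int\psi=0$. The Lipschitz constant remains $O(t^2)$.

For each good $\omega$, replace the conditional distribution function of $u$ by
$$(u+1)/2-\vartheta\psi(u)/\pi.$$
For large $C_1$ this is a distribution function, and its mean is still zero. The conditional probability of $\{\ell_i>0\}$ decreases by $\vartheta o_i\Gamma(a_i)/\pi$ for every $i\in J$. Scenarios that do not depend on $u$ are unaffected. The resulting measure represents $(\bar w,\sigma_J)$ as a point of $\operatorname{conv}Z_J$. $\Box$

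### 5.2 The Volume of a Leaf

**Proposition 5.2.** With probability at least $1-k^{-n}$, the section of every leaf of every $t$-certificate has volume at most

(a) $Cs^d$, if $t=1$;

(b) $C\rho(t^2s)^{d-1}$, if $d\ge2$ and $\kappa=1$;

(c) $Ck\rho(t^2s)^d$, in all cases.

**Proof.** We may assume that the section has positive volume. By John's theorem, its interior contains a rectangular box $P$ with half-sides $\rho\ge r_1\ge\dots\ge r_d$ such that the section has volume at most $C\Pi$, where $\Pi\equiv r_1\cdots r_d$.

(a) Apply Lemma 5.1(a) to the longest axis of $P$. By Lemma 3.1(b), at least $ckr_1-CL$ scenarios are central. Hence $r_1\le Cs$.

(b) Let $U$ be the plane spanned by the two longest axes of $P$. For any orthonormal basis $e^1,e^2$ of $U$, the box contains the concentric square with these axes and half-side $r\equiv r_2/2$. With $\xi_l\equiv\xi^Te^l$, we have on this square
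$$a_y(\omega)=-\frac{\ell_y(\bar w)}{r\xi_1}-\frac{\xi_2}{\xi_1}\,\omega,\qquad o_y=-\operatorname{sign}\xi_1.$$
Let $\chi(u)\equiv(\frac14-|u|)_+$, and let $\phi$ be a tent function of slope one supported in $[-\frac14,\frac14]$. Then $\Gamma(a^0+a^1\omega)\equiv\pm\chi(a^0)\phi(a^1)$ is admissible in Lemma 5.1(b). Integrating first in $\eta$ and using (4), we obtain
$$\mathbb E[o_y\Gamma(a_y)]=\mp\frac{r}{16}\,I+O(r\rho),\qquad I\equiv\int\xi_1\,\phi(-\xi_2/\xi_1)\,f_*(\xi)\,d\xi.$$

The integral $I$ has the form (3), with $h(\theta)=\theta_1\phi(-\theta_2/\theta_1)$. As the basis and the tent vary, these functions span a dense subspace of the odd continuous functions on the circle. Since $U$ is not balanced, some choice gives $I\ne0$. By continuity and the compactness of the set of planes in $F_0$, every plane admits a choice with $|I|\ge c$.

The sets $\{|\Gamma(a_y)|>\tau,\ o_y=\pm1\}$, $\tau>0$, belong to $\mathcal S$ and have probability at most $Cr$. Integrating (6) over $\tau$ and choosing the sign of $\Gamma$, we get
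$$\sum_io_i\Gamma(a_i)\ge ckr-C\big(\sqrt{krL}+L\big).$$
Lemma 5.1(b) now forces $r_2\le Ct^2s$, which proves (b).

(c) We may assume that $\Pi\ge(4s)^d$, so that every half-side is at least $k^{-d}$. Round the half-sides down to powers of two and halve them. Then round the center and the orthonormal frame to accuracy $k^{-d-1}$. This replaces $P$ by a box inside it, with $\Pi$ reduced by a factor of at most $4^d$. The pair $(P,m^0)$ now belongs to a deterministic family of size $k^{O(1)}$, and $r_1\ge s$.

Fix a member of this family, with axes $e^1,\dots,e^d$, and let $u$ be the coordinate along $e^1$. Condition on the set of scenarios with $\xi_1\ge0$ and on their values. Let $\mathcal A$ be the set of functions $a_i$ of the central scenarios among them. We may assume that $|\mathcal A|\le Ckr_1$ and that at least $ck$ scenarios have $\xi_1<0$. Both statements are determined by the conditioning, and both hold on $\Omega$. Define
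$$\Gamma(a)\equiv\min\{\operatorname{dist}(a,\mathcal A),\ (\tfrac12-\|a\|)_+\}.$$
This function is admissible and nonnegative, and it vanishes at every scenario with $o_i=-1$.

Consider the set
$$Y\equiv\{y:|\xi+be^1|\le b/(16d),\ \ |\ell_y(\bar w)|\le br_1/16\}.$$
By (5), $\mathbb P(Y)\ge cr_1$. On $Y$ we have $o_y=1$ and $\|a_y\|\le1/4$. The coefficients of $a_y$ are $-\ell_y(\bar w)/(r_1\xi_1)$ and $-r_l\xi_l/(r_1\xi_1)$ for $l=2,\dots,d$. A change of variables in $(\eta,\xi_2,\dots,\xi_d)$ gives
$$\mathbb P\big(y\in Y,\ \|a_y-a\|\le\varrho\big)\le C\varrho^dr_1^{d+1}/\Pi$$
for every $a$ and every $\varrho>0$.

Take $\varrho\equiv c\,r_1^{-1}(\Pi/(kr_1))^{1/d}$ with $c$ small. Then $\varrho\le1/4$, and a union bound over $\mathcal A$ shows that $\Gamma(a_y)\ge\varrho$ on a subset of $Y$ of probability at least $cr_1$. The scenarios with $\xi_1<0$ are conditionally independent. By Chernoff's inequality, at least $ckr_1$ of them fall in this subset, except with probability $e^{-ckr_1}\le e^{-ck^{1/3}}$.

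A union bound over the family now gives, for all its members at once,
$$\sum_io_i\Gamma(a_i)\ge ckr_1\varrho\ge ck\big(\Pi/(k\rho)\big)^{1/d}.$$
Lemma 5.1(b) forces $\Pi\le Ck\rho(t^2s)^d$. $\Box$

**Proof of Theorem 2.1(c).** Bounds with exponent zero are trivial. Otherwise, divide the volume $c\rho^d$ of $B$ by the bounds of Proposition 5.2. Since $\rho/s=\varepsilon^{-1/3}$ and $k\rho=L\varepsilon^{-2/3}$, the number of leaves is at least
$$c\,\varepsilon^{-d/3},\qquad c\,t^{-2(d-1)}\varepsilon^{-(d-1)/3},\qquad c\,t^{-2d}L^{-1}\varepsilon^{-(d-2)/3},$$
respectively. These are the required bounds for $t=1$, for $\kappa=1$, and for $\kappa=2$. $\Box$

## 6 Examples

### 6.1 Generic Mean Losses

Suppose that $f$ is positive and satisfies (A1). Replacing $y$ by $y+\mu$ adds $\mu^Tx$ to $V$. We claim that (A3) then holds for almost every $\mu$.

By Alexandrov's theorem, the concave function $\varphi(\mu)\equiv\min_X(V(x)+\mu^Tx)$ is twice differentiable almost everywhere. At such a point, with $x^*=\nabla\varphi(\mu)$ and $h$ small,
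$$V(x)+\mu^Tx\ge\varphi(\mu+h)-h^Tx\ge\varphi(\mu)-h^T(x-x^*)-C|h|^2.$$
Taking $h=-c(x-x^*)$ gives quadratic growth.

For a given optimal face $F$, the point $x^*$ depends only on the component of $\mu$ along $F_0$. By Fubini's theorem, the negative gradient lies in the relative interior of the normal cone for almost every $\mu$. The linearized objective then grows linearly with the distance from $F$. Together with quadratic growth, this gives (A3).

### 6.2 Elliptical Losses

Let $y$ be nondegenerate normal or Student, and let $\beta>1/2$. Then $V(x)=\mu^Tx+c_\beta(x^T\Sigma x)^{1/2}$ is strongly convex on $X$, so (A3) reduces to strict complementarity. The function $f_*$ is symmetric about its barycenter, which is orthogonal to $F_0$. Hence every subspace of $F_0$ is balanced, and $\kappa=\min(d,2)$.

If $X$ is the simplex and the optimal portfolio holds three assets, conflict cuts reduce the smallest tree from about $k^{2/3}$ nodes to a power of $\ln k$. If it holds ten assets, they reduce it from about $k^3$ to about $k^{7/3}$, and cuts on any bounded number of scenarios cannot lower this exponent.

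### 6.3 Skewed Losses

The value $\kappa=1$ occurs for every $d\ge2$. Take $M>4d$, generic vectors $a^1,\dots,a^M\in\mathbb R^d$, and $a^0\equiv-\sum_{i\ge1}a^i$. If a plane is balanced for the measure $\sum_i\delta_{a^i}$, then every nonzero projection of an $a^i$ onto it is parallel to another one. For a fixed plane, such tuples of projections form a set of dimension at most $3(M+1)/2$ in a space of dimension $2M$. The planes have only $2(d-2)$ parameters, so generically none is balanced. By compactness, the same is true of a sufficiently fine symmetric mollification $g$ of this measure, and $\int\xi g\,d\xi=0$.

Let $X$ be the simplex with $n=d+1$, let $\beta>1/2$, and add $\vartheta g(\xi)\psi(\eta-m^*)$ to the standard normal density. Here $\psi$ is smooth and compactly supported, $\psi(0)=1$, and $\psi$ has integral zero on each half-line. The value and gradient of $V$ at $x^*=\mathbf 1/n$ are unchanged. For small $\vartheta>0$, assumptions (A1)–(A3) persist. The function $f_*$ has changed by $\vartheta g$, and so $\kappa=1$.

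## 7 Conclusion

We have determined the exponent of the smallest tree that verifies the minimum VaR of a large sample. Without cuts, the branching of Pang and Leyffer is optimal up to logarithmic factors once the relaxation is tightened at each node. Cuts on pairs of scenarios remove one dimension from the exponent, or two in the presence of a balanced plane. Cuts on $k^{o(1)}$ scenarios remove no more. The lower bounds use only points at a level $m^0\le\hat m-s$, so they persist if an optimality gap of $k^{-2/3}$ is tolerated.

The analysis has limits. The number of assets is fixed, and the constants depend on it. The tree in Theorem 2.1(b) is built from the optimal value, the optimal face, and a balanced subspace. Finally, we have not determined the effect of cuts that couple polynomially many scenarios, such as long mixing inequalities, or of cuts that couple the variables $z^i$ of different scenarios beyond the equation in (2). These are natural places to look for a smaller exponent.
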